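# Exact Minimax Exponents for the Causal Bridge with Gaussian Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Meng et al. (2025) bound the residual of an approximate causal bridge in terms of $I=I(U;Z\mid W,x)$, the information that the treatment proxy $Z$ carries about the confounder $U$ beyond the outcome proxy $W$. We ask how well the causal effect itself can be estimated, and find that small $I$ is an obstacle. We consider a scalar confounder, a binary treatment, a bounded outcome and a bounded exact bridge. The proxies $W$ and $Z$ add Gaussian noise of known variances $\sigma^2$ and $\tau^2$. Under overlap and regularity conditions, the minimax mean squared error is $n^{-\gamma+o(1)}$. We determine $\gamma$ as a function of $t=\sigma^2/(\sigma^2+\tau^2)$, which is close to $1-e^{-2I}$ when $\sigma$ is small. If $W$ and the outcome come from separate samples, or if only the bridge equation is assumed, then $\gamma=t$. With linked records and the latent-variable model, $\gamma$ exceeds $t$ exactly when $t<t_*\approx0.409$, and it has order $1/\log(1/t)$ as $t\to0$. If moreover $W$ does not affect the outcome, then $\gamma=1/(4(1-t))$ for $t\le1/2$ and $\gamma=t$ otherwise. Revealing the joint law of the confounder, proxies and treatment changes the exponent only in this last case, where it becomes $1/(2-t)$.

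## 1 Introduction

When a confounder $U$ is hidden, two proxies $W$ and $Z$ can identify the effect of a treatment $X$ on an outcome $Y$. Identification rests on an integral equation, whose solution is called the *causal bridge* [2, 3].

Meng et al. [1] show that a simple candidate solves this equation up to an error of order $\sqrt{I(U;Z\mid W,x)}$. They conclude that this information should be made small. They then learn the bridge from a sample of $(X,Z,W)$ and a sample of $(X,Z,Y)$, using a generator for $W$ and an autoencoder for $(X,Z)$ to gain statistical strength.

We determine how far these ideas can be taken when the proxies have additive Gaussian noise. The information in the bound of [1] turns out to set the *exponent* in the rate of convergence, and the exponent is smallest where their bound is strongest.

**In summary:**

1. For general proxies, no estimator can reliably improve on ordinary adjustment for $W$ with fewer than about $1/I$ observations (Proposition 1).
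2. For Gaussian proxies with known variances, a regular scalar confounder and a bounded bridge, we prove matching upper and lower exponents (Theorem 1). For small $\sigma$ they give the following.
   - (a) With separate samples, the mean squared error is about $n^{-2I}$. A perfect generator and a perfect autoencoder do not improve the exponent.
   - (b) With linked records, the bridge equation alone gives the optimal exponent exactly when $I$ is above a threshold of about $0.263$ nats. As $I\to0$, the latent structure raises the exponent from about $2I$ to about $0.557/\log(1/I)$.
   - (c) Knowing the law of $(U,W,Z,X)$ improves the exponent only if records are linked and $W$ has no direct effect on $Y$.

## 2 Related Work

Root-$n$ theory for proximal inference requires a second, treatment-side bridge [3, 4, 5], and a condition of this kind is necessary [6]. Recent work on weak proxies gives bias bounds that are sharp for particular estimators [7]. With Gaussian proxies, a treatment bridge forces the propensity score to be analytic. We make no such assumption, and our lower bounds cover all estimators.

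The closest minimax results concern nonparametric instrumental regression [8, 9]. In particular, Breunig and Johannes [9] obtain optimal rates for linear functionals under a link condition on the operator, and we borrow the Galerkin form of their estimator. Polynomial rates for smooth signals under Gaussian noise are also familiar from deconvolution [10, 11] and errors-in-variables regression [12]. Our exponent $t$ comes from the same balance of bias and variance. The instrumental regression model contains only the moment equation, however, and does not yield the three larger exponents in Theorem 1. To our knowledge these exponents and their thresholds are new.

Latent-variable methods can identify more than the bridge equation does [13], and the two approaches are compared for identification in [14]. Here they identify the same quantity at different rates. Our tools are classical: Le Cam's two-point method [15], Mehler's formula [16] and Cramér's exponential tilting.

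## 3 Background on the Causal Bridge

Let $X\in\{0,1\}$ and $|Y|\le1$. A bridge for the treated arm is a function $b$ with

$$\mathbb E[Y\mid Z,X=1]=\mathbb E[b(W)\mid Z,X=1].\tag{1}$$

The target is $\psi=\mathbb E\,b(W)$. We call the joint law of $(U,W,Z,X)$ the *design*, and write $I=I(U;Z\mid W,X=1)$.

Theorem 3 of [1] concerns $b_\star(w)=\mathbb E[Y\mid W=w,X=1]$. If $|U|\le R$ and $\mathbb E[Y\mid X=1,W,U]$ is $L$-Lipschitz in $U$, it states that $b_\star$ satisfies (1) up to a mean absolute error of $LR\sqrt{2I}$. Corollary 1 of [1] treats additive noise in $W$. We study the Gaussian case under the following assumptions.

**Assumption 1 (G1)** (Gaussian Proxies): $W=U+\sigma\varepsilon$ and $Z=U+\tau\varepsilon'$, where $\varepsilon,\varepsilon'$ are standard normal, and $\varepsilon$, $\varepsilon'$ and $(U,X)$ are independent.

**Assumption 2 (G2)** (Overlap and Regularity): $P(X=1\mid U)\ge\kappa$. The log-density of $U$ given $X=1$ is $\ell$-Lipschitz on $\mathbb R$. For all $s\geq0$, $P(|U|>s)\le Ke^{-\sqrt s/K}$.

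**Assumption 3 (G3)** (Bounded Bridge): Equation (1) has a solution with $|b|\le B$.

**Assumption 4 (G4)** (Latent Model): $Y=Y(X)$, where $|Y(x)|\le1$ and $Y(x)\perp(X,Z)\mid(U,W)$. The function $g(w,u)=\mathbb E[Y(1)\mid W=w,U=u]$ is $L$-Lipschitz in $u$.

The constants $\sigma,\tau,\ell,B,L>0$, $\kappa\in(0,1/3]$ and $K$ are fixed and known. We take $K$ sufficiently large in terms of $\ell$ and $\sigma$.

Gaussian convolution is injective. Hence $b$ is unique, and G1–G4 imply the assumptions A1–A4 of [1], including completeness. Put $f(u)=\mathbb E[b(W)\mid U=u]$. Under G4, injectivity also gives $f(u)=\mathbb E[Y(1)\mid U=u]$, so $\psi=\mathbb E\,Y(1)$.

**Models.** We compare three nested models.

- $\mathcal M_{\rm eq}$ assumes G1–G3, so it restricts $Y$ only through its bound and the bridge equation.
- $\mathcal M$ assumes G1–G4. As in [1], it allows an edge $W\to Y$.
- $\mathcal M_0\subset\mathcal M$ excludes that edge: $Y(x)\perp(X,Z,W)\mid U$.

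**Data.** *Linked* data are $n$ independent copies of $(X,Z,W,Y)$. *Unlinked* data are two independent samples of size $n$: $\mathcal D_1$ from $(X,Z,W)$ and $\mathcal D_2$ from $(X,Z,Y)$. The learning setup of [1] requires only unlinked data. The design is *known* if the estimator may depend on it. In each case, $\mathcal R_n=\inf_{\hat\psi}\sup_P\mathbb E_P(\hat\psi-\psi)^2$.

## 4 Information and the Minimax Error

**A general obstruction.** A small residual means that $b_\star$ is hard to tell apart from the true bridge. The following observation makes this precise, and it needs no Gaussian assumption.

**Proposition 1.** *Let $P$ satisfy G4, $W\perp(X,Z)\mid U$ and $0<P(X=1\mid W)<1$. Put $\bar I=I(U;Z\mid W,X)$ and $\Delta=|\mathbb E\,Y(1)-\mathbb E\,b_\star(W)|$. There is a law $Q$ satisfying the same conditions, with the same design, for which $b_\star$ is an exact bridge and the following holds. From $n\le1/(2\bar I)$ linked records, every estimator of $\mathbb E\,Y(1)$ errs by at least $\Delta/2$ with probability at least $1/4$, under $P$ or under $Q$.*

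**Information in the Gaussian model.** Define

$$t=\frac{\sigma^2}{\sigma^2+\tau^2},\qquad I_0=-\tfrac12\log(1-t).$$

**Proposition 2.** *Under G1 and G2, $(1-\ell^2\sigma^2)I_0\le I\le I_0$.*

Thus $t=1-e^{-2I_0}$, and $I_0$ agrees with $I$ up to a relative error of $\ell^2\sigma^2$.

**The exponents.** Let $A=\operatorname{arccosh}(1/t)$, and define

$$D(\theta)=1-\tanh(A)\tanh(\theta A/2),\qquad \Gamma(t)=\max_{0\le\theta\le1}\theta D(\theta).$$

**Theorem 1** (Minimax Exponents). *Fix the constants of Section 3. As $n\to\infty$, $\mathcal R_n=n^{-\gamma+o(1)}$, with $\gamma$ given by the following table.*

| Data | Model | Design unknown | Design known |
|---|---|---|---|
| unlinked | $\mathcal M$ or $\mathcal M_0$ | $t$ | $t$ |
| linked | $\mathcal M_{\rm eq}$ | $t$ | $t$ |
| linked | $\mathcal M$ | $\Gamma(t)$ | $\Gamma(t)$ |
| linked | $\mathcal M_0$ | $\frac1{4(1-t)}$ if $t\le\frac12$; $\ t$ if $t\ge\frac12$ | $\frac1{2-t}$ |

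*All lower bounds in the last column hold for one fixed design. The unlinked lower bound holds for any size of $\mathcal D_1$.*

If the assumptions are imposed in both arms, the same exponents hold for the average treatment effect. The estimator is then applied to each arm, and our hard instances already satisfy the assumptions in the control arm.

**Corollary 1** (Threshold and Low-Noise Limit).

1. *Let $A_*\tanh(A_*/2)=1$ with $A_*>0$, and put $t_*=1/\cosh A_*\approx0.409$. This corresponds to $I_0\approx0.263$. Then $\Gamma(t)=t$ for $t\ge t_*$, and $\Gamma(t)>t$ for $t<t_*$.*
2. *As $\sigma\to0$ with $\tau$ and $\ell$ fixed,*
$$t\sim2I,\qquad \Gamma(t)\sim\frac{c_*}{\log(1/I)},\qquad c_*=\max_{x>0}\frac{2x}{1+e^x}\approx0.557 .$$

For example, at $\sigma/\tau=0.1$ the four distinct exponents are about $0.010$, $0.105$, $0.253$ and $0.502$.

The first row applies to both estimators of [1] whenever their two samples are independent. It also applies when their generator and the marginal of $W$ are exact. For small $\sigma$, reaching error $\epsilon$ then takes about $\epsilon^{-1/I}$ observations in the worst case. The generator and the autoencoder estimate features of the design, and revealing the entire design leaves this exponent unchanged.

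The remaining rows show where an improvement is possible. Below $t_*$, every estimator that is optimal on $\mathcal M$ must use the joint values of $W$ and $Y$.

## 5 Learning Setup

From now on we rescale so that $\sigma=1$, which gives $\tau^2=(1-t)/t$. We write $a_n\lessapprox b_n$ if $a_n\le n^{o(1)}b_n$ uniformly over the model. The letters $c,C$ denote positive constants that depend only on the fixed parameters, and $\phi$ is the standard normal density.

**A Galerkin estimator.** Let $p$ be the density of the measure $P(U\in\cdot\,,X=1)$, and put

$$v(\omega)=\int f(u)e^{i\omega u}p(u)\,du,\qquad m_\xi(\omega)=\mathbb E[Xe^{i\xi W}e^{i\omega U}].$$

In $\mathcal M$ we have $v(\omega)=\mathbb E[XYe^{i\omega U}]$. Suppose that estimators $\hat v$ and $\hat m_\xi$ are available. Given $\gamma\in(0,1]$ and $\delta\in(0,1/2)$, set

$$\Omega=\sqrt{\gamma\log n},\quad\Omega'=(1-\delta)\Omega,\quad\Lambda=(\log n)^3,\quad\Xi=\tfrac\pi\Lambda\mathbb Z\cap[-\Omega',\Omega'].$$

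Let $\hat\beta\in\mathbb C^\Xi$ minimize $\|\hat v-\sum_\xi\beta_\xi\hat m_\xi\|_{L^2[-\Omega,\Omega]}$ subject to $\|\beta\|_2\le B$. The estimator is

$$\hat\psi=\operatorname{Re}\,\frac1n\sum_{k=1}^n\sum_{\xi\in\Xi}\hat\beta_\xi e^{i\xi W_k}.$$

**Lemma 1.** *Assume G1–G3. Suppose that $\hat v(\omega)$ and $\hat m_\xi(\omega)$ have mean squared errors $\lessapprox n^{-\gamma}$, uniformly over $|\omega|,|\xi|\le\Omega$. Then $\mathbb E(\hat\psi-\psi)^2\lessapprox n^{-\gamma(1-\delta)^2}$.*

**Replacing the hidden confounder.** It remains to find an observable substitute for $e^{i\omega U}$. Define

$$S=(1-t)W+tZ,\qquad V=\sqrt t\,(W-Z).$$

Then $S-U\sim N(0,1-t)$ and $V\sim N(0,1)$ are independent of each other and of $(U,X)$. Also $V=\sqrt t\,\varepsilon-\sqrt{1-t}\,\varepsilon'$.

The bridge equation permits substitutes built from $Z$, and the model $\mathcal M_0$ permits substitutes built from $S$. In $\mathcal M$ we use $e^{i\omega W}k_\omega(V)$, where $\mathbb E[k_\omega(V)\mid\varepsilon]$ approximates $e^{-i\omega\varepsilon}$. This substitute is biased, but its bias is controlled because the outcome is bounded given the *latent* variables. The best trade-off between its bias and variance gives $\Gamma(t)$.

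## 6 Conclusions

In the Gaussian model studied here, the information that controls the residual in [1] also controls the rate at which the causal effect can be learned. When it is small, linking $W$ to $Y$ and using the latent structure improves the exponent by an unbounded factor. Better modeling of the design improves the exponent only when records are linked and the edge $W\to Y$ is absent.

**Limitations.** Theorem 1 assumes a scalar confounder and Gaussian noise of known variances. It fixes $\sigma$ and $\tau$ as $n\to\infty$, and the $n^{o(1)}$ factors may matter in moderate samples. We do not determine the exponents for a confounder with fixed bounded support. Finally, a bounded bridge forces less smoothness on $f$ as $\sigma$ decreases. The theorem is therefore not advice to add noise to $W$ in a given study.

## Summary of Appendix Content

- **Appendix A:** Proofs of Propositions 1 and 2 and Corollary 1.
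- **Appendix B:** The spectral calculation behind $\Gamma$.
- **Appendix C:** Upper bounds in Theorem 1.
- **Appendix D:** Lower bounds in Theorem 1.

## A Proofs of the Propositions and the Corollary

### A.1 Proof of Proposition 1

Under $Q$, keep the design and draw $Y(x)$ from $P(Y\mid W,X=x)$. Then $b_\star$ is an exact bridge, and $\mathbb E_QY(1)=\mathbb E\,b_\star(W)$. The Kullback–Leibler divergence from $P$ to $Q$ for one linked record is $I(Y;Z\mid W,X)$. This is at most $\bar I$, since $Y\perp Z\mid(U,W,X)$. By Pinsker's inequality, the two samples are within total variation $\sqrt{n\bar I/2}\le1/2$. Any test between them therefore has error probabilities summing to at least $1/2$. ∎

### A.2 Proof of Proposition 2

Take $\sigma=1$ and condition on $X=1$. Since $V\perp W\mid\varepsilon$,

$$I=I(\varepsilon;V\mid W)=I(\varepsilon;V)-I(W;V)=I_0-I(W;V).$$

We have $W=S+\sqrt t\,V$ with $S$ independent of $V$. De Bruijn's identity gives $I(W;V)=\frac12\int_0^t\mathcal J(S+\sqrt s\,V)\,ds$, where $\mathcal J$ is Fisher information. Convolution preserves an $\ell$-Lipschitz log-density, so $\mathcal J\le\ell^2$. Hence $0\le I(W;V)\le\ell^2t/2\le\ell^2I_0$. Undoing the scaling replaces $\ell$ by $\ell\sigma$. ∎

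### A.3 Proof of Corollary 1

Let $\varphi(\theta)=\theta D(\theta)$. Direct calculation gives $\varphi(1)=t$ and $\varphi'(1)=t(1-A\tanh(A/2))$. If $A>A_*$, then $\varphi'(1)<0$, so $\Gamma>t$.

Suppose $A\le A_*$. Then $s\tanh s\le1/2$ on $[0,A/2]$, so $(s\tanh s)''=2\operatorname{sech}^2s\,(1-s\tanh s)>0$ there. Thus $\varphi$ is concave on $[0,1]$ with $\varphi'(1)\ge0$, and $\Gamma=t$.

For the second part, substitute $x=\theta A$:

$$A\,\Gamma=\max_{0\le x\le A}\frac{2x}{1+e^x}+O(Ae^{-2A}).$$

Finally, $A\sim\log(1/t)$, and $I\sim t/2$ by Proposition 2. ∎

## B The Spectral Calculation

Let $Th(v)=\mathbb E[h(\varepsilon)\mid V=v]$. We regard $T$ as an operator from $L^2(dx)$ to $L^2(\phi)$. Lebesgue measure is used on the input side because it reflects the bound on the outcome. The adjoint is $T^*k(x)=\phi(x)\,\mathbb E[k(V)\mid\varepsilon=x]$.

Put $\alpha^2=\coth A$. Let $h_j(x)=\sqrt\alpha\,\mathsf H_j(\alpha x)$ for $j\geq0$, where $\mathsf H_j$ are the orthonormal Hermite functions. We use three standard facts [16]. The first is Mehler's formula: for $0<z<1$ and $\zeta=(1-z)/(1+z)$,

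$$\sum_jz^jh_j(x)h_j(y)=\frac{\alpha}{\sqrt{\pi(1-z^2)}}\exp\Big(-\frac{\alpha^2\zeta}4(x+y)^2-\frac{\alpha^2}{4\zeta}(x-y)^2\Big).\tag{2}$$

The other two are

$$\alpha xh_j=\sqrt{\tfrac{j+1}2}\,h_{j+1}+\sqrt{\tfrac j2}\,h_{j-1},\tag{3}$$

$$\|h_j\|_\infty\le C,\qquad\|h_j'\|_\infty+\|h_j\|_1\le C\sqrt{j+1}.\tag{4}$$

Define $c_j(\omega)=\int h_j(x)\phi(x)e^{i\omega x}dx$ and $F_j(\omega)=e^{\omega^2}|c_j(\omega)|^2$.

**Lemma 2.** *We have $T^*Th_j=\lambda_jh_j$, where $\lambda_j=\lambda_0e^{-Aj}$ and $\lambda_0>0$. Moreover, for every $\theta<2$,*

$$\sum_je^{\theta Aj}F_j(\omega)=C_A\big(1-e^{-2A(2-\theta)}\big)^{-1/2}\exp\big(\omega^2/D(\theta)\big),\tag{5}$$

*where $C_A>0$ depends only on $A$.*

**Proof.** The kernel of $T^*T$ is the density of two conditionally independent copies of $\varepsilon$ given $V$. These are standard normal with correlation $t$, so the kernel is proportional to

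$$\exp\Big(-\frac{(x+y)^2}{4(1+t)}-\frac{(x-y)^2}{4(1-t)}\Big).$$

At $z=e^{-A}$ we have $\zeta=\tanh(A/2)$, $\alpha^2\zeta=1/(1+t)$ and $\alpha^2/\zeta=1/(1-t)$. Comparison with (2) proves the first claim.

Now multiply (2) by $e^{\omega^2}\phi(x)\phi(y)e^{i\omega(x-y)}$ and integrate in the coordinates $(x\pm y)/\sqrt2$. This gives

$$\sum_jz^jF_j(\omega)=C_A(1-e^{-4A}z^2)^{-1/2}\exp\Big(\frac{\omega^2}{1+\zeta\tanh A}\Big).$$

Since $1+\zeta\tanh A=(1+\tanh A)(1+e^{-2A}z)/(1+z)$, the right side is analytic for $|z|<e^{2A}$. The identity therefore holds on that disc. Take $z=e^{\theta A}$, for which $\zeta=-\tanh(\theta A/2)$. ∎

**Lemma 3.** *Let $\gamma'>\Gamma(t)$ and $\omega^2=(\gamma'+o(1))\log n$. There are $\rho>0$ and indices $j=O(\log n)$ such that, for large $n$,*

$$F_j(\omega)\ge n^\rho\max\{1,ne^{-Aj}\}.$$

**Proof.** The function $\Phi(\theta)=\gamma'/D(\theta)-\theta$ is positive on $[0,1]$. Let its minimum there be $2\rho$, attained at $\theta_*$. Put $y=1+\Phi'(\theta_*)$.

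Give each index $j$ a probability proportional to $e^{\theta_*Aj}F_j(\omega)$. Differentiating the logarithm of (5) shows that $Aj$ has mean $(y+o(1))\log n$ and variance $O(\log n)$. By Chebyshev's inequality, half the mass lies on $O(\sqrt{\log n})$ indices, all satisfying $Aj=(y+o(1))\log n$. One of them has probability $n^{-o(1)}$. For that index, (5) gives

$$F_j(\omega)=n^{\gamma'/D(\theta_*)-\theta_*y+o(1)}=n^{2\rho+\theta_*(1-y)+o(1)}.$$

Minimality forces $\theta_*=1$ if $y<1$, and $\theta_*=0$ if $y>1$. Hence $\theta_*(1-y)=(1-y)_+$. Since $\max\{1,ne^{-Aj}\}=n^{(1-y)_++o(1)}$, the claim follows. ∎

## C Upper Bounds

### C.1 Proof of Lemma 1

Put $\eta=e^{-\Omega'^2/2}$, so that $\eta^2=n^{-\gamma(1-\delta)^2}$. Constants may depend on $\delta$, and $\|\cdot\|$ denotes the norm of $L^2[-\Omega,\Omega]$. Note that $|\Xi|=n^{o(1)}$. For $\beta\in\mathbb C^\Xi$, let

$$f_\beta(u)=\sum_\xi\beta_\xi e^{-\xi^2/2}e^{i\xi u}.$$

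Then $\sum_\xi\beta_\xi m_\xi(\omega)=\int f_\beta e^{i\omega u}p$.

**Approximation.** Let $b^\circ$ be the $2\Lambda$-periodic extension of $b|_{[-\Lambda,\Lambda)}$, and let $\beta^0$ be its Fourier coefficients on $\Xi$. By Parseval's identity, the full coefficient sequence has norm at most $B$. Cauchy–Schwarz then gives $\|b^\circ*\phi-f_{\beta^0}\|_\infty\le C\sqrt\Lambda\,\eta$.

Also $\mathbb E|f-b^\circ*\phi|(U)\le2B\,P(|W|\geq\Lambda)$, which is smaller than every power of $n$ by G2. Thus

$$\mathbb E|f(U)-f_{\beta^0}(U)|\lessapprox\eta.\tag{6}$$

**Fit.** Put $d=f_{\hat\beta}-f_{\beta^0}$ and $G(\omega)=\int d\,e^{i\omega u}p$. Comparing the objective at $\hat\beta$ and at $\beta^0$ gives

$$\|G\|\le2\Big\|v-\sum_\xi\beta^0_\xi m_\xi\Big\|+2\|\hat v-v\|+2B\Big(\sum_\xi\|\hat m_\xi-m_\xi\|^2\Big)^{1/2}.$$

By (6) and the hypothesis, $\mathbb E\|G\|^2\lessapprox\eta^2$.

**Stability.** We must pass from the low frequencies of $dp$ to $d$ itself, although $p$ may be rough. For each integer $j$, put

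$$\chi_j(u)=e^{-\delta^2(u-j)^2/8},\qquad Q_j=\int|d|^2\chi_jp.$$

Write $\bar d\chi_j=\int a_j(\omega)e^{i\omega u}d\omega$, so that $Q_j=\int a_jG$.

The frequencies of $d$ lie in $[-\Omega',\Omega']$, and its coefficients have absolute sum at most $2B|\Xi|^{1/2}$. This sum also bounds $|d|$ and $|G|$. The function $\chi_0$ is the characteristic function of $N(0,\delta^2/4)$, which puts mass at most $2e^{-2\Omega^2}$ outside $[-\delta\Omega,\delta\Omega]$. So the range $|\omega|>\Omega$ contributes at most $r_n=8B^2|\Xi|e^{-2\Omega^2}\lessapprox\eta^2$ to $Q_j$.

By G2, $\chi_j/p\le C/p(j)$. Plancherel's theorem therefore gives $\|a_j\|_2^2\le\|d\chi_j\|_2^2\le CQ_j/p(j)$. It follows that

$$Q_j\le\big(CQ_j/p(j)\big)^{1/2}\|G\|+r_n.$$

G2 also gives $p\le\ell/2$, so $p(j)Q_j\le C(\|G\|^2+r_n)$. By Cauchy–Schwarz,

$$\Big(\int_j^{j+1}|d|p\Big)^2\le Cp(j)Q_j\le C(\|G\|^2+r_n).$$

Take square roots and sum over $|j|\le\Lambda+1$. The remaining tail is negligible by G2. Overlap now gives $\int|d|\,dP_U\le\kappa^{-1}\int|d|p\lessapprox\|G\|+\eta$.

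**Averaging.** Finally,

$$|\hat\psi-\psi|\le B\Big(\sum_\xi\Big|\frac1n\sum_ke^{i\xi W_k}-\mathbb Ee^{i\xi W}\Big|^2\Big)^{1/2}+\int|d|\,dP_U+\mathbb E|f-f_{\beta^0}|(U).$$

The first term has second moment at most $B^2|\Xi|/n$, and the other two were bounded above. ∎

Since $\delta$ is arbitrary, it remains to verify the hypothesis of Lemma 1 for each entry of the table. Write $\mathbb P_n$ for a sample average.

### C.2 The exponent $t$

Take

$$\hat v(\omega)=\mathbb P_n\big[XYe^{i\omega Z+\tau^2\omega^2/2}\big],\qquad\hat m_\xi(\omega)=\mathbb P_n\big[Xe^{i\xi W}e^{i\omega Z+\tau^2\omega^2/2}\big].$$

Both are unbiased by G1 and (1). With $\gamma=t$, their variances are at most $e^{\tau^2\Omega^2}/n=n^{-t}$. Neither uses $W$ and $Y$ together, and Lemma 1 needs no independence between them. This covers every entry equal to $t$.

### C.3 The exponent $\Gamma(t)$

Let $\gamma=\Gamma(t)=\theta D(\theta)$, where $\theta\in(0,1]$ is a maximizer. Put $J=\lfloor A^{-1}\log n\rfloor$ and

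$$k_\omega=\sum_{j\le J}\overline{c_j(\omega)}\,\lambda_j^{-1}Th_j .$$

For $H=XY$ or $H=Xe^{i\xi W}$, estimate $\mathbb E[He^{i\omega U}]$ by $\mathbb P_n[He^{i\omega W}k_\omega(V)]$.

For $|\omega|\le\Omega$, equation (5) and the inequality $D(\theta)\le1$ give

$$\Sigma:=\sum_je^{\theta Aj}|c_j(\omega)|^2\le Ce^{\omega^2(1/D(\theta)-1)}\le Cn^{\theta-\gamma}.$$

Since $|H|\le1$, the variance is at most

$$\frac1n\sum_{j\le J}\frac{|c_j|^2}{\lambda_j}\le\frac Cn\,e^{(1-\theta)AJ}\,\Sigma\le Cn^{-\gamma}.$$

Under G4, $\varepsilon'$ is independent of $(X,Y,U,W)$. The absolute bias is therefore at most

$$\mathbb E\big|\mathbb E[k_\omega(V)\mid\varepsilon]-e^{-i\omega\varepsilon}\big|=\|T^*k_\omega-\phi e^{-i\omega\,\cdot}\|_{L^1(dx)}\le\sum_{j>J}|c_j|\,\|h_j\|_1 .$$

By (4) and Cauchy–Schwarz, its square is at most

$$C\,\Sigma\sum_{j>J}(j+1)e^{-\theta Aj}\le Cn^{-\gamma}\log n.$$

### C.4 The exponents for $\mathcal M_0$

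Here $S-U$ is independent of $(U,X,Y)$. Hence $\hat v(\omega)=\mathbb P_n[XYe^{i\omega S+(1-t)\omega^2/2}]$ is unbiased, with variance at most $e^{(1-t)\Omega^2}/n$.

If the design is known, so is $m_\xi$. With $\gamma=1/(2-t)$, the variance bound equals $n^{-\gamma}$.

If the design is unknown and $t\le1/2$, use the unbiased estimator

$$\hat m_\xi(\omega)=e^{-\xi^2/2}\,\mathbb P_n\big[Xe^{i(\omega+\xi)S+(1-t)(\omega+\xi)^2/2}\big].$$

Its variance is at most $n^{-1}\exp((1-t)(\Omega+|\xi|)^2-\xi^2)$. Since $t\le1/2$, this increases with $|\xi|\in[0,\Omega]$. With $\gamma=1/(4(1-t))$, it equals $n^{-\gamma}$ at $|\xi|=\Omega$. The case $\xi=0$ covers $\hat v$. ∎

## D Lower Bounds

### D.1 A fixed design

**Lemma 4.** *There is a density $p_0$ such that $\log p_0$ is $\ell/2$-Lipschitz, $p_0(u)\le Ce^{-c\sqrt{|u|}}$, and $p_0$ extends to an entire function with*

$$|p_0(u+iy)|\le Ce^{4|y|}p_0(u).\tag{7}$$

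**Proof.** Write $\operatorname{sinc}z=\sin z/z$. Let $k_0(z)$ be proportional to $\prod_{j\ge1}\operatorname{sinc}^2(z/j^2)$, normalized to be a density on $\mathbb R$. We have $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}\min\{1,1/|z|\}$ and $2\sum_jj^{-2}<4$. The factors with $j\le\sqrt{|u|/2}$ therefore give

$$|k_0(u+iy)|\le Ce^{4|y|}4^{-\sqrt{|u|/2}}.$$

Let $\nu$ be the density proportional to $\exp(-c_0\sqrt{1+|u|})$, where $c_0=\min\{\ell,1/2\}$. Put $p_0=k_0*\nu$. The function $\log\nu$ is $\ell/2$-Lipschitz, and convolution preserves this property.

Moreover, $|\log\nu(u-s)-\log\nu(u)|\le c_0\sqrt{|s|}$, and $c_0<(\log4)/\sqrt2$. Hence $|p_0(u+iy)|\le Ce^{4|y|}\nu(u)$ and $p_0(u)\ge c\,\nu(u)$. ∎

Two consequences follow by shifting contours. Sending the contour to infinity gives

$$\int p_0(u)e^{i\omega u}du=0\qquad(|\omega|>4).\tag{8}$$

Next let $U\sim p_0$, and let $N$ be an independent standard normal variable. Shifting by $is^2\omega$ gives

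$$\big|\mathbb E[e^{i\omega U}\mid U+sN]\big|\le C\exp(-s^2\omega^2/2+4s^2|\omega|).\tag{9}$$

Put $\eta_0=\min\{1,\ell\}/50$. Give $U$ the sub-densities

$$\tfrac12p_0(u)\ \text{ on }X=1,\qquad\tfrac12p_0(u)\Big(1+\eta_0\sum_{r\ge1}r^{-3}\cos(10ru)\Big)\ \text{ on }X=0.$$

By (8), the total mass is one. Both arms satisfy G2 when $K$ is large. For $\omega=10r$, (8) also gives

$$\mathbb E\cos(\omega U)=\mathbb E[(1-X)\cos(\omega U)]=\eta_0r^{-3}/4.\tag{10}$$

Throughout, $Y\in\{-1,1\}$, and the control outcome is a fair sign.

Let $\gamma$ be the claimed exponent, and fix $\gamma'>\gamma$. Let $\omega$ be the least positive multiple of $10$ with $\omega^2\ge\gamma'\log n$. We construct two laws with

$$|\psi_1-\psi_0|^2=n^{-\gamma'+o(1)},\qquad\chi^2=o(1/n),$$

where $\chi^2$ is the divergence for one observation. The samples then have total variation distance $o(1)$. Le Cam's inequality, $\mathcal R_n\ge\frac18|\psi_1-\psi_0|^2(1-\mathrm{TV})$ [15], completes the proof on letting $\gamma'\downarrow\gamma$.

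In D.2 and D.3, the null law makes $Y$ a fair sign. The alternative has

$$b(w)=B\cos\omega w,\qquad f(u)=Be^{-\omega^2/2}\cos\omega u.\tag{11}$$

By (10), the targets have the required separation. If $O$ denotes the proxies observed along with $Y$, then under the alternative

$$\chi^2=\tfrac12\,\mathbb E\big[\,\mathbb E[Y\mid O,X=1]^2\,\big|\,X=1\big].$$

### D.2 The exponents $t$ and $1/(2-t)$

Let $Y(1)$ have mean $f(U)$ given $(U,W,Z,X)$. For large $n$, this law belongs to $\mathcal M_0$.

**Unlinked data.** The sample $\mathcal D_1$ has the same law under both hypotheses. For $\mathcal D_2$, apply (9) with $s=\tau$:

$$\chi^2\le e^{-(1+\tau^2)\omega^2+O(\omega)}=n^{-\gamma'/t+o(1)}.$$

This is $o(1/n)$ when $\gamma'>t$.

**Linked data in $\mathcal M_0$.** Observing $(W,Z)$ is equivalent to observing $(S,V)$, and $V$ is independent of $(U,X,Y,S)$. Apply (9) with $s^2=1-t$ to get $\chi^2\le n^{-\gamma'(2-t)+o(1)}$. This is $o(1/n)$ when $\gamma'>1/(2-t)$.

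**Linked data in $\mathcal M_{\rm eq}$.** Instead let $Y$, given $(W,Z,X=1)$, have mean $\mathbb E[f(U)\mid Z,X=1]$. Then (1) holds with the bridge (11), and $\chi^2$ is the same as for unlinked data.

### D.3 The exponent $\Gamma(t)$

We use the edge $W\to Y$ to hide the same function $f$ more effectively. Take $j$ and $\rho$ from Lemma 3, and let $Y(1)$ have conditional mean

$$g(w,u)=\operatorname{Re}\big(a\,e^{i\omega w}h_j(w-u)\big),\qquad a=Be^{-\omega^2/2}/c_j(\omega).$$

Then $\mathbb E\,g(u+\varepsilon,u)=f(u)$, so (11) is an exact bridge. Since $|a|^2=B^2/F_j\le B^2n^{-\rho}$, (4) shows that $\|g\|_\infty$ and $\|\partial_ug\|_\infty$ tend to zero. The law therefore belongs to $\mathcal M$ for large $n$.

Condition on $X=1$, and put $\pi_w(x)=p_0(w-x)/p_0(w)$. The density of $(W,V)$ is $p_0(w)\,T\pi_w(v)\,\phi(v)$, and

$$\mathbb E[h_j(\varepsilon)\mid W=w,V=v]=\frac{T(h_j\pi_w)(v)}{T\pi_w(v)}.$$

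Jensen's inequality gives $T\pi_w(v)\ge e^{-\ell(1+|v|)}$. Split the expectation at $|V|=2\sqrt{\log n}$, and use $\|h_j\|_\infty\le C$ on the tail. This yields

$$\chi^2\le|a|^2\Big(n^{o(1)}\sup_w\|T(h_j\pi_w)\|_{L^2(\phi)}^2+Cn^{-2}\Big).\tag{12}$$

By (7), $|\pi_w(z)|\le Ce^{(4+\ell)|z|}$ for complex $z$, uniformly in $w$. Cauchy's estimate bounds its $r$th Taylor coefficient by $C(C/r)^r$, with the factor $(C/r)^r$ read as $1$ at $r=0$.

By (3) and $\alpha\ge1$, the function $x^rh_j$ lies in the span of $\{h_i:i\ge j-r\}$ and has $L^2(dx)$ norm at most $(2(j+r))^{r/2}$. Lemma 2 then gives

$$\|T(h_j\pi_w)\|_{L^2(\phi)}\le Ce^{-Aj/2}\sum_{r\ge0}\Big(\frac{C\sqrt{j+r}}r\Big)^r\le Ce^{-Aj/2+C\sqrt j}.$$

The last step uses $(j+r)^{r/2}\le(2j)^{r/2}+(2r)^{r/2}$ and $r^r\ge r!$.

Since $j=O(\log n)$, inequality (12) and Lemma 3 imply

$$\chi^2\le\frac{n^{o(1)}e^{-Aj}+Cn^{-2}}{F_j}\le n^{-1-\rho+o(1)}.$$

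### D.4 The model $\mathcal M_0$ with unknown design

Here a change in the design offsets a change in the outcome. Put

$$\mu=\min\{1,(1-t)/t\},\qquad\xi=\mu\omega,\qquad a=\tfrac B2e^{-\xi^2/2},\qquad\epsilon_n=\omega^{-2}e^{-(\omega^2-\xi^2)/2}.$$

Keep the control sub-density from D.1, and specify the treated arm as follows.

| Law | Sub-density of $U$ on $X=1$ | $\mathbb E[Y(1)\mid U=u]$ |
|---|---|---|
| 0 | $\frac12p_0$ | $f_0=a\cos\xi u+\frac12a\epsilon_n\cos\omega u$ |
| 1 | $\frac12p_0\,(1+\epsilon_n\cos((\omega+\xi)u))$ | $f_1=a\cos\xi u$ |

The bridges are $\frac B2\cos\xi w+\frac B4\omega^{-2}\cos\omega w$ and $\frac B2\cos\xi w$. By (8), both laws have total mass one. Since $\epsilon_n(\omega+\xi)\to0$, both belong to $\mathcal M_0$ for large $n$.

On $X=1$, take the densities of $(U,Y)$ relative to $\frac12p_0$ times a fair sign. Under law 0 this density is $1+yf_0\ge1/2$. Under law 1 it differs by

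$$\epsilon_n\cos((\omega+\xi)u)+\tfrac12\,y\,a\,\epsilon_n\cos((\omega+2\xi)u).\tag{13}$$

Conditioning on $S$ and applying (9) gives

$$\chi^2\le\exp\Big(-\omega^2\big[1-\mu^2+(1-t)(1+\mu)^2\big]+O(\omega)\Big).$$

The bracket equals $4(1-t)$ for $t\le1/2$ and $1/t$ for $t\ge1/2$. In both cases it is $1/\gamma$, so $\chi^2=o(1/n)$.

By (8) and (13), the treated units contribute equally to the two targets. By (10), the control units give

$$\psi_0-\psi_1=\tfrac18\,a\,\epsilon_n\eta_0(\omega/10)^{-3}=n^{-\gamma'/2+o(1)}.$$

A lower bound for a known design also holds for an unknown design, and an upper bound for an unknown design also holds for a known one. Appendices C and D therefore establish every entry of Theorem 1. ∎
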